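# Atomic Decomposition of Sampled Mixtures at the Rate of Innovation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mixture of shifted copies of a known waveform, with shifts at least Δ apart, has up to two unknowns per interval of length Δ. This paper shows that, with a suitable sampling kernel, continuous ℓ₁ minimization works at every sampling rate above 2/Δ, whatever the signs and the number of terms. For an explicit class of kernels containing the quadratic and cubic B-splines, samples with step h give exact recovery when Δ > 2h, while no method recovers all mixtures when Δ < 2h. The recovery is stable under noise in the samples. For every finite-energy waveform whose spectrum has no gap, a suitable prefilter lets ℓ₁ minimization recover all Δ-separated mixtures on a bounded window with at most one more linear measurement than any method needs. The kernel matters: the resolution limit is strictly larger than 2h for every B-spline of degree four or more, and for directly sampled Gaussian and Cauchy waveforms.**

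## I. Introduction

Echoes in radar and ultrasound, and images of point sources, are commonly modeled as

$$x(t)=\sum_j c_j\psi(t-\tau_j),\qquad t\in\mathbb R, \tag{1}$$

where the waveform $\psi$ is known and the coefficients and shifts are not. Tang and Recht [1] proved that (1) has the least $\sum_j|c_j|$ among all decompositions of $x$, provided the auto-correlation of $\psi$ decays suitably and the shifts are far enough apart. They left open the reconstruction of $x$ from samples, with or without noise. Sampling is an essential part of the problem. If the spectrum of $\psi$ has no gap, the complete signal has only one decomposition, and a noiseless resolution limit appears only when measurements are restricted.

There is a natural benchmark. Mixtures with separation $\Delta$ have a rate of innovation [2] of up to $2/\Delta$, which corresponds to $\Delta=2h$ for the sampling step $h$. Algebraic methods reach such parameter counts with special kernels [2], [3]. For *positive* coefficients convex methods do too, since $2s+1$ suitable measurements recover $s$ terms [4], [5].

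For arbitrary signs, the published guarantees for convex methods leave a gap. With low-pass data at the Nyquist step $h$, Candès and Fernandez-Granda [6] require $\Delta\ge4h$, later improved to $2.52h$ [7]. Ferreira Da Costa and Dai [8] show that $2h$ is asymptotically necessary there, and record the conjecture that it suffices. For other pulses, sufficient conditions in terms of the pulse width appear in [9], [10], and necessary conditions in [11]. A support-stability threshold for two sources is found in [12]. We know of no kernel for which the resolution limit with arbitrarily many signed terms has been determined.

We treat the kernel as a variable and answer four questions.

1) *Can the convex relaxation be lossless?* Yes. For an explicit class of kernels its resolution limit is exactly $2h$ (Theorem 1).
2) *Can this be arranged for a given waveform?* Yes, by prefiltering, if the spectrum has no gap. On a bounded window the sample count is then optimal to within one (Theorem 2).
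3) *Does recovery survive noise in the samples?* For the kernels of Theorem 1 it does, at every fixed $\Delta>2h$ (Theorem 3).
4) *Is the choice of kernel essential?* Yes. Among B-splines only degrees two and three have limit $2h$, and directly sampled Gaussian and Cauchy waveforms never do (Theorem 4).

We make no claim about the low-pass conjecture itself.

As in Bernstein and Fernandez-Granda [10], our dual function solves a Hermite interpolation problem using two samples next to each shift. The usual analysis treats neighboring shifts as a small perturbation, which they are not when $\Delta$ is near $2h$. We show instead that the fundamental functions of the interpolation problem are nonnegative and sum to at most one, as in Fejér's interpolation at Chebyshev nodes [13]. The reason is that, for $\Delta>2h$, closely packed shifts drift in only one direction relative to the sampling grid. Our sign-change counts are classical tools of spline theory [14], and the step from a certificate to a noise bound follows [15].

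Section II formulates the problem. Section III states the theorems and proves the positive results. Section IV proves the negative result, and Section V concludes.

## II. Signal Model and Problem Setup

Write $\mu=\sum_jc_j\delta_{\tau_j}$, where the $c_j$ are nonzero complex numbers with $\sum_j|c_j|<\infty$. The set $T=\{\tau_j\}$ may be infinite. The mixture is *$\Delta$-separated* if $|\tau_i-\tau_j|\ge\Delta$ for $i\ne j$. We observe

$$y_k=(\Phi\mu)_k:=\int_{\mathbb R}\varphi(t/h-k)\,\mu(dt),\qquad k\in S\subseteq\mathbb Z. \tag{2}$$

Direct samples $x(kh)$ correspond to the kernel $\varphi(t)=\psi(-ht)$. Filtered samples $(g*x)(kh)$ correspond to $\varphi(t)=(g*\psi)(-ht)$.

Let $\|\cdot\|$ be the total variation norm of a measure. We consider the program

$$\text{minimize }\ \|\tilde\mu\|\quad\text{subject to}\quad\Phi\tilde\mu=y \tag{3}$$

over all finite complex Borel measures on $\mathbb R$. The mixture is *recovered* if $\mu$ is the unique solution. The *resolution limit* $\gamma(\varphi)$ is the infimum of all $\gamma$ such that, with $S=\mathbb Z$, every finite $\gamma h$-separated mixture is recovered.

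The following count applies to every method.

*Proposition 1:* Any family of at most $\lfloor2D/\Delta\rfloor$ linear measurements takes the same values on two distinct $\Delta$-separated mixtures with shifts in $[0,D]$.

*Proof:* The interval contains $\lfloor2D/\Delta\rfloor+1$ points of the form $i\Delta/2$. Some nonzero measure on these points has zero measurements. Take its part with even $i$ and the negative of its part with odd $i$. ∎

We use $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. The centered B-spline $M_m$ of degree $m$ is the convolution of $m+1$ copies of $1_{[-1/2,1/2]}$. In particular, $M_1(t)=(1-|t|)_+$.

## III. Main Theorems

Our kernels are triangles smoothed by a short unimodal pulse.

*Assumption 1:* $\varphi=M_1*\rho$, where $\rho$ is bounded, nonnegative and zero outside $[-1,1]$, and

- $\rho$ is nondecreasing on $[-1,0]$ and nonincreasing on $[0,1]$;
- $\rho$ has integral $1/2$ over each of these intervals;
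- $\rho(t)+\rho(t-1)\ge w_0>0$ for $0<t<1$.

*Theorem 1:* Let $\varphi$ satisfy Assumption 1. If $\Delta>2h$, every $\Delta$-separated mixture is recovered, provided $S$ contains $\lfloor\tau_j/h\rfloor$ and $\lfloor\tau_j/h\rfloor+1$ for all $j$. If $\Delta<2h$, two distinct finite $\Delta$-separated mixtures have the same samples on all of $\mathbb Z$. In particular, $\gamma(\varphi)=2$.

*Theorem 2:* Let $\psi\in L^2(\mathbb R)$ and $\Delta>0$.

(i) Suppose there is no interval on which $\hat\psi$ vanishes almost everywhere. Given $D>0$, put $n=\lfloor2D/\Delta\rfloor+2$. There are $g\in L^2$ and $h>0$ such that every $\Delta$-separated mixture with shifts in $[0,D]$ is recovered from the samples $(g*x)(kh)$, $0\le k<n$. No method can do this with $n-2$ linear measurements.

(ii) For each $\varepsilon>0$ there is an $\Omega$, depending only on $\varepsilon$, with the following property. If $|\hat\psi|$ is bounded away from zero on $[-\Omega/\Delta,\Omega/\Delta]$, there is a $g\in L^2$ such that every $\Delta$-separated mixture on $\mathbb R$ is recovered from the samples of $g*x$ with step $h=\Delta/(2+\varepsilon)$.

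For the next statement, and in all proofs, we rescale so that $h=1$. Put

$$d(t)=\min\{1,\operatorname{dist}(t,T)\},\qquad\|f\|_{2,\infty}=\max_{0\le i\le2}\|f^{(i)}\|_\infty .$$

*Theorem 3:* Let $\varphi$ satisfy Assumption 1 and let $\Delta>2$. There is a constant $C=C(\varphi,\Delta)$ for which the following holds. Let $\mu$ be $\Delta$-separated with $s$ terms, and let $S$ be finite and as in Theorem 1. Suppose $y=\Phi\mu+z$ and $\lambda>C\|z\|_\infty$. Then every minimizer $\hat\mu$ of $\frac12\|\Phi\tilde\mu-y\|_2^2+\lambda\|\tilde\mu\|$ satisfies

$$\|\Phi(\hat\mu-\mu)\|_2^2\le Cs\lambda^2,\qquad\int d(t)^2\,|\hat\mu|(dt)\le Cs\lambda,$$

and $|\int f\,d(\hat\mu-\mu)|\le Cs\lambda\|f\|_{2,\infty}$ for all $f\in W^{2,\infty}(\mathbb R)$.

*Theorem 4:* We have $\gamma(M_m)>2$ for every $m\ge4$. Also, $\gamma(\varphi)>2$ for $\varphi(t)=e^{-t^2/(2\sigma^2)}$ and for $\varphi(t)=1/(1+t^2/\sigma^2)$, whatever $\sigma>0$.

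*Remark 1 (B-splines):* Taking $\rho=M_0$ or $M_1$ in Assumption 1 gives $\varphi=M_2$ or $M_3$. The kernel $M_1$ cannot distinguish $\delta_{1/2}$ from $(\delta_0+\delta_1)/2$, which has the same norm. Hence, for $m\ge1$,

$$\gamma(M_m)=2\iff m\in\{2,3\}.$$

*Remark 2 (Explicit filters):* Let $\psi$ be any nonnegative pulse of duration at most $h/2$, and let $g$ be three cascaded moving averages of length $h$. Assumption 1 then holds up to a gain and a delay. Indeed, the normalized $\rho$ equals $1$ on an interval of length $1/2$ containing its median. It falls monotonically to zero within distance $1/2$ on each side, and its integer translates sum to one. The filters of Theorem 2, in contrast, may have large gain where $\hat\psi$ is small.

*Remark 3 (Free-knot splines):* Let $f$ be a spline of degree $m\in\{2,3\}$ on $[0,n]$, with simple knots in $(2,n-2)$ that are more than $2$ apart. The $(m+1)$st differences of $f(0),\dots,f(n)$ are samples of the measure $f^{(m+1)}$ through $M_m$. By Theorem 1, $f$ is the unique interpolant of these values whose $m$th derivative has least total variation. For $m=1$ uniqueness usually fails [16].

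### A. Duality and Optimality Condition

Write $N_k(t)=\varphi(t-k)$ and $k_j=\lfloor\tau_j\rfloor$. We call the indices $k_j$ and $k_j+1$ *active*, and all other integers *free*. A *double zero* is a common zero of a function and its derivative. A function with double zeros on $T$ satisfies

$$|f(t)|\le\|f\|_{2,\infty}\,d(t)^2. \tag{4}$$

With $\|\varphi\|_*:=\sum_k\|\varphi\|_{W^{2,\infty}(k,k+1)}$, we also have $\|\sum_kq_kN_k\|_{2,\infty}\le\|q\|_\infty\|\varphi\|_*$.

We will establish the following properties, with constants $C,c>0$ that are uniform over $\Delta$-separated sets $T$.

- **(C1)** A linear map of norm at most $C$ in the supremum norms sends data $(b_j,b_j')$ to a sequence $q$ supported on the active indices, such that $Q=\sum_kq_kN_k$ has $Q(\tau_j)=b_j$ and $Q'(\tau_j)=b_j'$.
- **(C2)** If $|b_j|=1$ and $b_j'=0$ for all $j$, this function satisfies $|Q|\le1-c\,d^2$.

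*Proposition 2:* Suppose (C1) and (C2) hold and $S$ contains the active indices. Suppose also that $\|\varphi\|_*<\infty$, or that $T$ is finite and $\varphi$ is bounded. Then $\mu$ is recovered.

*Proof:* Take $b_j=\bar c_j/|c_j|$ and $b_j'=0$. Every feasible $\tilde\mu$ satisfies

$$\|\mu\|=\int Q\,d\mu=\int Q\,d\tilde\mu\le\|\tilde\mu\|-c\int d(t)^2|\tilde\mu|(dt).$$

So $\mu$ is optimal, and every optimal measure is supported on $T$. Applying (C1) with a single nonzero $b_j$ shows that its mass at $\tau_j$ is $c_j$. ∎

### B. One-Sided Construction of the Dual Function

Suppose Assumption 1 holds and $\Delta>2$. Let $[-\rho_-,\rho_+]$ be the support of $\rho$, so that $0<\rho_\pm\le1$. The kernel has a Lipschitz derivative, is positive exactly on $(-1-\rho_-,1+\rho_+)$, and satisfies $\sum_kN_k=1$.

For $t\in[0,1]$ put

$$r(t)=\int_t^1\rho,\qquad l(t)=\int_{-1}^{t-1}\rho .$$

Only four translates can be nonzero on $[0,1]$. Since $\varphi'(t)=\int_t^{t+1}\rho-\int_{t-1}^t\rho$, their derivatives there are

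$$N_{-1}'=-r,\quad N_0'=2r+l-1,\quad N_1'=1-r-2l,\quad N_2'=l. \tag{5}$$

Both $r$ and $l$ are convex, and $r+l=1/2$ at both endpoints. Moreover $(l-r)'\ge w_0$. Hence

$$r+l\le\tfrac12,\qquad l-r\ \text{ is strictly increasing}. \tag{6}$$

Order the shifts increasingly and write $\tau_j=k_j+a_j$. We call $a_j$ the *phase*. For a later compactness argument we allow any such representation with $k_j\in\mathbb Z$ and $a_j\in[0,1]$. Separation gives $k_{j+1}\ge k_j+2$, and

$$k_{j+1}=k_j+2\quad\Longrightarrow\quad a_{j+1}\ge a_j+\Delta-2>a_j. \tag{7}$$

A *run* is a maximal string of shifts linked by $k_{j+1}=k_j+2$. By (7), it has at most $1+1/(\Delta-2)$ members.

For each integer $k$ not of the form $k_j+1$, define

$$L_k=\begin{cases}N_k-\alpha_jN_{k-1}+\beta_jL_{k-2}&\text{if }k=k_j+2\text{ for some }j,\\ N_k&\text{otherwise,}\end{cases} \tag{8}$$

where $\alpha_j,\beta_j$ are chosen to give a double zero at $\tau_j$. Since $\varphi$ is supported in $[-2,2]$, induction shows that $L_k$ has a double zero at every $\tau_i$ with $k_i<k$.

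*Lemma 1:* The coefficients in (8) exist and are unique. For every $j$:

(a) $L_{k_j}(\tau_j)>0$ and $L_{k_j}'(\tau_j)\le0$, the latter strictly if $a_j>0$.

(b) $\alpha_j$ and $\beta_j$ are both zero if $l(a_j)=0$, and both positive otherwise.

(c) $\alpha_jr(a_j)\le l(a_j)$.

*Proof:* We use induction along a run. Translate so that $k_j=0$, and write $a=a_j$ and $L=L_0$.

If $\tau_j$ begins its run, then $L=N_0$. By (5) and (6), $L'\le r-\frac12$ on $[0,1]$, and this bound is negative on $(0,1]$.

Otherwise $L=N_0-\alpha_{j-1}N_{-1}$ on $[0,1]$, so

$$L'=\alpha_{j-1}r-(1-2r-l).$$

Put $b=a_{j-1}<a$ and let $t\in[a,1]$. The induction hypothesis gives $\alpha_{j-1}r(t)\le\alpha_{j-1}r(b)\le l(b)$. By (6), $1-2r-l$ is at least $l$ and at least $\frac12-r$. Therefore

$$(1-2r-l)(t)\ge\tfrac12\big(l(t)+\tfrac12-r(t)\big)>\tfrac12\big(l(b)+\tfrac12-r(b)\big)\ge l(b),$$

and $L'<0$ on $[a,1]$. In both cases $L(a)\ge L(1)=\varphi(1)>0$, which proves (a).

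Now evaluate all functions at $a$. We have $N_1>0$ and $N_1'\ge r\ge0$, with $N_1'=\frac12$ if $a=0$. Together with (a), this gives $W:=LN_1'-L'N_1>0$. The double-zero conditions thus have the unique solution

$$\alpha_j=\frac{LN_2'-L'N_2}{W},\qquad\beta_j=\frac{N_1N_2'-N_1'N_2}{W}.$$

If $l(a)=0$, then $N_2=N_2'=0$ and both coefficients vanish. If $l(a)>0$, then $\alpha_j>0$. Convexity of $l$ gives $N_2\le al/2$, and concavity of $N_1'$ gives $N_1\ge\varphi(-1)+aN_1'/2$. Hence $\beta_jW\ge\varphi(-1)\,l>0$, proving (b). Finally,

$$\alpha_jr\le\alpha_jN_1'=l+\beta_jL'\le l. \qquad∎$$

Assumption 1 is invariant under reflection. So there are mirror-image functions $R_k$, defined for $k$ not of the form $k_j$, whose recursion extends to the right. They satisfy $R_{k_j+1}(\tau_j)>0$ and $R_{k_j+1}'(\tau_j)\ge0$, the latter strictly if $a_j<1$. Their recursion coefficients at $\tau_j$ vanish exactly when $r(a_j)=0$.

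Both $L=L_{k_j}$ and $R=R_{k_j+1}$ have double zeros at all shifts other than $\tau_j$. Also $W_j:=(LR'-L'R)(\tau_j)>0$. Define

$$u_j=\frac{R'(\tau_j)L-L'(\tau_j)R}{W_j},\qquad v_j=\frac{L(\tau_j)R-R(\tau_j)L}{W_j}. \tag{9}$$

Then $u_j(\tau_i)=v_j'(\tau_i)=\delta_{ij}$ and $u_j'(\tau_i)=v_j(\tau_i)=0$. These functions involve only active translates from the run of $\tau_j$. By the signs of the slopes, $u_j$ is a *nonnegative* combination of $L$ and $R$.

For each free index $k$, define

$$P_k=L_k+R_k-N_k.$$

This function agrees with $L_k$ on $(-\infty,k-1]$ and with $R_k$ on $[k+1,\infty)$, so it has a double zero at every shift. Its only free translate is $N_k$, with coefficient one. We claim that

$$\sum_ju_j+P=1,\qquad\text{where } P:=\sum_{k\text{ free}}P_k. \tag{10}$$

The difference of the two sides involves only active translates and has double zeros on $T$. The active translates of one run have double zeros at the shifts of all other runs. Within a run, the square linear map from active coefficients to values and slopes is onto by (9), hence injective. So the difference is zero.

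### C. Positivity

*Lemma 2:* Let $f=\sum_{k=p}^{p+2n}q_kN_k$ be real with $q_p>0$. Suppose $f$ has double zeros at $s_1<\dots<s_n$ and is not identically zero on any of the $n+1$ complementary intervals. Then $q_{p+2n}>0$, and $f>0$ on

$$(p-1-\rho_-,\ p+2n+1+\rho_+)\setminus\{s_1,\dots,s_n\}.$$

Near each $s_i$, $f''$ has a positive essential lower bound.

*Proof:* Almost everywhere, $f''(t)=\sum_kg_k\rho(t-k)$ with $g_k=q_{k-1}-2q_k+q_{k+1}$. Let $G$ be the piecewise linear interpolant of $(g_k)$. For $t\in(k,k+1)$ set

$$w(t)=\rho(t-k)+\rho(t-k-1),\qquad\kappa(t)=k+\rho(t-k-1)/w(t).$$

Then $f''=w\cdot(G\circ\kappa)$, where $w\ge w_0$ and $\kappa$ is nondecreasing. Only the $2n+3$ numbers $g_{p-1},\dots,g_{p+2n+1}$ can be nonzero, so $G$ changes sign at most $2n+2$ times.

On each complementary interval, $f''$ is not identically zero, and integration by parts shows that it is orthogonal to affine functions. So each interval contains three points at which $G\circ\kappa$ alternates strictly in sign. These $n+1$ triples use up all available sign changes.

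It follows that the $g_k$ alternate strictly, from $g_{p-1}=q_p>0$ to $g_{p+2n+1}=q_{p+2n}>0$. Every triple has signs $+,-,+$. Moreover, $G$ is positive on the closed interval between the images under $\kappa$ of consecutive triples, which gives the bound on $f''$ near $s_i$.

On each complementary interval, intersected with the support, $f$ is therefore convex, then concave, then convex. It has double zeros at both ends and is positive just inside them. So it is positive on the two convex pieces, and by concavity also between them. ∎

*Lemma 3:* The functions $L_k$, $R_k$ and $P_k$ satisfy the hypotheses of Lemma 2. In particular, $u_j\ge0$.

*Proof:* Follow the recursion (8) until it ends or a coefficient $\beta_j$ vanishes. This expresses $L_k$ through $2n+1$ consecutive translates, with positive first coefficient. Take the $s_i$ to be the $n$ shifts passed on the way.

If $\tau_i$ is one of them, the point $k_i-1$ lies in the complementary interval just to its left, by (7). At that point $L_k$ is a positive multiple of $L_{k_i}$, which is positive there by induction and Lemma 2. On the last interval, $L_k(k+1)=\varphi(1)>0$. This proves the claim for $L_k$, and reflection proves it for $R_k$.

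For $P_k$, use the shifts passed by both $L_k$ and $R_k$. The central interval has length greater than $2$, so it extends beyond $[k-1,k+1]$. Thus every complementary interval contains a point where $P_k$ equals a positive value of $L_k$ or $R_k$. ∎

*Lemma 4:* There are $C,c>0$, depending only on $\varphi$ and $\Delta$, such that the coefficients of all $u_j$ and $v_j$ are bounded by $C$, and $P\ge c\,d^2$.

*Proof:* We first fix the configuration and show that $P>0$ off $T$, and that $P''$ has a positive essential lower bound near each shift.

Every $P_k$ is convex near every shift. Indeed, the shift is either one of its points $s_i$, or lies outside the open interval in Lemma 2. In the second case $P_k''$ is locally a nonnegative multiple of a translate of $\rho$.

If $l(a_j)>0$, the same holds at all later shifts of the run. Then $\tau_j$ is one of the $s_i$ for $P_k$, where $k$ is the free index following the run. If $r(a_j)>0$, the same is true of the free index preceding the run. In either case Lemma 2 gives the bound on $P''$, and the indices $k_j,k_j+1$ occur in some $P_k$.

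It remains to consider $l(a_j)=r(a_j)=0$. By (6) and (7), this happens at most once per run. The last part of Assumption 1 forces $a_j=\rho_+=1-\rho_-$, and $\rho\ge w_0$ almost everywhere on its support. The index $k_j-1$ is then the last index of some $P_k$, and $k_j+2$ is the first index of another. The supports of these two functions meet exactly at $\tau_j$. Each has a positive lower bound on its second derivative on its own side of $\tau_j$, and together they give $P>0$ on $[k_j,k_j+1]\setminus\{\tau_j\}$.

Every other cell $[k,k+1]$ has an endpoint that occurs as an index in some $P_{k'}$. By Lemma 2, $P>0$ on that cell away from $T$.

We now prove uniformity. By translation it suffices to consider $t\in[0,1]$. Runs have bounded length, so shifts outside a fixed bounded interval can be deleted without changing $P$ or $d$ near $[0,1]$. This leaves finitely many choices of $(k_j)$. For each choice the admissible phases form a compact set. All coefficients are continuous on it, because the denominators $W$ and $W_j$ are positive. This gives $C$.

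Suppose $P^{(n)}(t_n)/d_n(t_n)^2\to0$ along some sequence of configurations and points. Passing to a subsequence, we may assume that $(k_j)$ is fixed, the phases converge, and $t_n\to t$. Then $P^{(n)}\to P$ locally in $W^{2,\infty}$. If $t\notin T$, this contradicts $P(t)>0$. If $t=\tau_j$, the second derivatives of $P^{(n)}$ eventually have a common positive lower bound near $t$. Taylor's formula at the double zero $\tau_j^{(n)}$ again gives a contradiction. ∎

### D. Proof of Theorem 1

Set $Q=\sum_j(b_ju_j+b_j'v_j)$. Lemma 4 and the bound on run lengths give (C1). If $|b_j|=1$ and $b_j'=0$, then Lemma 3, (10) and Lemma 4 give

$$|Q|\le\sum_ju_j=1-P\le1-c\,d^2.$$

This is (C2), so Proposition 2 yields recovery.

For the converse, at most $D+5$ samples depend on a measure supported in $[0,D]$. If $\Delta<2$ and $D$ is large, Proposition 1 applies. ∎

### E. Proofs of Theorems 2 and 3

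*Lemma 5:* Fix $\Delta>2$. Properties (C1) and (C2) hold for every kernel $\chi$ with $\|\chi-M_3\|_*$ sufficiently small. For sets of at most $s$ shifts, it suffices that $s\|\chi-M_3\|_{2,\infty}$ be sufficiently small.

*Proof:* Let $\eta$ be the small quantity. Let $J$ be the map in (C1) for $M_3$. Let $H$ send active coefficients to the values and slopes on $T$ obtained with the kernel $\chi$. Then $HJ=I+O(\eta)$ in operator norm, so $J(HJ)^{-1}=J+O(\eta)$ provides (C1) for $\chi$.

For the data in (C2), the old and new interpolants differ by $O(\eta)$ in $\|\cdot\|_{2,\infty}$. Their difference has double zeros on $T$. By (4) it is $O(\eta)d^2$, so (C2) holds with $c/2$. ∎

*Proof of Theorem 2:* (i) Choose $h$ with $D/(n-1)<h<\Delta/2$, and rescale to $h=1$. All active indices lie in $\{0,\dots,n-1\}$, and the number of shifts is bounded. By Lemma 5 and Proposition 2, it suffices to approximate $M_3$ in $\|\cdot\|_{2,\infty}$ by functions $g*\psi$ with $g$ in the Schwartz class.

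These functions lie in the space $X=\{f:f,f',f''\in C_0(\mathbb R)\}$. A continuous functional on $X$ has the form $\sum_{k\le2}\int f^{(k)}d\nu_k$ with finite measures $\nu_k$. Its value at $g*\psi$ is

$$\frac1{2\pi}\int\hat g\,\hat\psi\,V,\qquad V(\omega)=\sum_{k\le2}(i\omega)^k\int e^{i\omega t}\nu_k(dt).$$

If this vanishes for all $g$, then $\hat\psi V=0$ almost everywhere. Since $V$ is continuous and $\hat\psi$ has no gap, $V=0$. The functional then vanishes on the Schwartz class, which is dense in $X$. The Hahn–Banach theorem gives the required approximation. The lower bound is Proposition 1.

(ii) Rescale so that $h=1$ and $\Delta=2+\varepsilon$. Take a Schwartz function $K$ with integral one and compactly supported Fourier transform, and put $\chi=M_3*(BK(B\,\cdot))$. The translates of $M_3$ are bounded and depend continuously on the shift in $\|\cdot\|_*$, so $\|\chi-M_3\|_*\to0$ as $B\to\infty$.

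Fix $B=B(\varepsilon)$ so that Lemma 5 applies. Choose $\Omega$ so that $\hat\chi$ is supported in $[-\Omega/\Delta,\Omega/\Delta]$. Set $\hat g(\omega)=\hat\chi(-\omega)/\hat\psi(\omega)$ on this interval and $\hat g=0$ elsewhere. The sampling kernel is then $\chi$, and Proposition 2 applies. ∎

*Proof of Theorem 3:* Put $\nu=\hat\mu-\mu$, $E=\|\Phi\nu\|_2$ and $I=\int d(t)^2|\hat\mu|(dt)$. Given $f$, interpolate its values and slopes on $T$ using (C1). The interpolant involves $2s$ translates, and (4) controls the remainder. Hence

$$\Big|\int f\,d\nu\Big|\le C_1\|f\|_{2,\infty}(\sqrt s\,E+I). \tag{11}$$

The dual function from (C2) gives $\|\hat\mu\|-\|\mu\|\ge cI-C_1\sqrt s\,E$, after enlarging $C_1$. Comparing the objective at $\hat\mu$ and $\mu$ gives

$$\tfrac12E^2+\lambda(\|\hat\mu\|-\|\mu\|)\le\Big|\int\sum_{k\in S}\bar z_kN_k\,d\nu\Big|.$$

If $C_1\|\varphi\|_*\|z\|_\infty\le c\lambda/2$, then (11) yields

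$$\tfrac12E^2+\tfrac c2\lambda I\le C_2\lambda\sqrt s\,E.$$

Thus $E\le2C_2\lambda\sqrt s$ and $I\le Cs\lambda$. The last claim follows from (11). ∎

## IV. Kernels That Miss the Limit

We prove Theorem 4. Let $\varphi$ be one of its kernels, and suppose that $\gamma(\varphi)\le2$.

### A. Dual Functions at the Critical Separation

*Lemma 6:* There is a constant $C$ such that, for every $2$-separated set $T$ and all signs $b_j=\pm1$, some real $q$ with $\|q\|_\infty\le C$ gives a function $Q=\sum_kq_kN_k$ with $|Q|\le1$ and $Q(\tau_j)=b_j$.

*Proof:* The operator $\Phi$ maps real finite measures boundedly into $\ell^1(\mathbb Z)$. The symbol $\sum_n\varphi(n)e^{-in\omega}$ is positive. For the Gaussian and Cauchy kernels this follows from Poisson summation, and for B-splines it is classical [14]. By Wiener's lemma, each $y\in\ell^1$ is the image of a measure on $\mathbb Z$ of norm at most $C\|y\|_1$. So the quotient norm $\|y\|_\Phi=\inf\{\|\nu\|:\Phi\nu=y\}$ is at most $C\|y\|_1$.

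Let $T$ be finite with separation greater than $2$, and put $\mu=\sum_jb_j\delta_{\tau_j}$. By hypothesis $\|\Phi\mu\|_\Phi=\|\mu\|$. A norming functional for $\Phi\mu$ is the required $q$.

For general $T$, apply this to $(1+1/n)(T\cap[-n,n])$. A subsequence of the coefficient sequences converges pointwise, and the corresponding functions converge locally uniformly. ∎

### B. Gaussian and Cauchy Kernels

Take $T=2\mathbb Z+\frac12$ with all signs positive. The admissible sequences $q$ form a convex set that is compact under pointwise convergence. It is invariant under $k\mapsto k+2$ and $k\mapsto1-k$. Averaging over these symmetries shows that it contains a constant sequence.

Thus a multiple of $\Theta(t)=\sum_k\varphi(t-k)=\sum_n\hat\varphi(2\pi n)e^{2\pi int}$ attains its maximal modulus $1$ at $t=\frac12$. But $\hat\varphi>0$ gives $\Theta(0)>|\Theta(\frac12)|$, a contradiction.

### C. B-Splines of Degree at Least Four

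Let $\varphi=M_m$ with $m\ge4$. For small $\varepsilon\ge0$, consider the $2$-separated set

$$T_\varepsilon=\{2j-\varepsilon:j\ge0\}\cup\{-3-2j+\varepsilon:j\ge0\}.$$

Apply Lemma 6 with sign $+1$ at $-\varepsilon$ and $-1$ elsewhere, and put $f_\varepsilon=(1+Q)/2$. Since $\sum_kN_k=1$, this is a spline with coefficients bounded uniformly in $\varepsilon$. Along a sequence $\varepsilon\downarrow0$ the coefficients converge pointwise. The limit $f=\sum_kq_kN_k$ satisfies

$$0\le f\le1,\qquad f(n)=\delta_{n0}\ \text{ and }\ f'(n)=0\quad\text{for }n\in T_0. \tag{12}$$

We will show that $f(-2)<0$.

Since $\varphi'$ is odd, it sums to zero over each parity class of integers. Hence

$$\zeta_n:=\sum_{i\ge0}\varphi'(n-1-2i)=-\sum_{i\ge0}\varphi'(n+1+2i)$$

is even and finitely supported. The bounded sequence $p=\zeta*q$ satisfies

$$p_{n+1}-p_{n-1}=f'(n). \tag{13}$$

*Lemma 7:* The sequence $p$ is supported on $T_0$.

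*Proof:* Consider the two finite sums

$$F_\pm(\xi,A,\varepsilon)=\sum_n(\pm1)^ne^{\xi n}(\varphi'+A\varphi)(n-\varepsilon).$$

Both vanish at the origin. Put $E_i=\sum_{k\text{ odd}}(k\pi)^i\hat\varphi(k\pi)$ for $i=0,2$. These numbers are positive, since the terms for $k=1,3,\dots$ start positive, decrease in modulus, and are either all positive or alternating.

The translates of $\varphi$ reproduce affine functions, and $-(\omega\hat\varphi)'=m\hat\varphi$ at odd multiples of $\pi$. With Poisson summation, these facts give the differentials at the origin:

$$dF_+=-d\xi+dA,\qquad dF_-=mE_0\,d\xi+E_0\,dA+E_2\,d\varepsilon.$$

By the implicit function theorem, $F_+=F_-=0$ has a solution $(\xi(\varepsilon),A(\varepsilon))\to0$, and

$$\xi'(0)=-\frac{E_2}{(m+1)E_0}<0.$$

For this solution, the sum defining $F_+$ vanishes over each parity class separately.

The function $f_\varepsilon$ has a double zero at $2j-\varepsilon$ for each $j\ge1$, so

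$$\sum_{j\ge1}e^{2\xi j}(f_\varepsilon'+Af_\varepsilon)(2j-\varepsilon)=0.$$

For small $\varepsilon>0$ we have $\xi<0$, so we may expand $f_\varepsilon$ and interchange the sums. Its $k$th coefficient is multiplied by

$$\sum_{j\ge1}e^{2\xi j}(\varphi'+A\varphi)(2j-k-\varepsilon).$$

This multiplier vanishes for very negative $k$ by compact support. For large $k$ it is a multiple of a complete parity-class sum, and again vanishes. The remaining range of $k$ is finite and independent of $\varepsilon$. In the limit we obtain $-\sum_kq_k\zeta_{1-k}=0$, that is, $p_1=0$.

The reflection $t\mapsto-3-t$ gives $p_{-4}=0$ in the same way. By (12) and (13), $p_n=0$ for all odd $n\ge-1$ and all even $n\le-2$. These are exactly the integers outside $T_0$. ∎

*Lemma 8:* We have $f(n)=(e*p)_n$ on $\mathbb Z$, where $e\in\ell^1$ satisfies $(-1)^ne_n<0$ for all $n\ne0$, and $e_0>\sum_{n\ne0}|e_n|$.

*Proof:* Put $\vartheta=\omega/2$ and $Z(\vartheta)=\sum_k(-1)^{k(m+1)}(\vartheta+\pi k)^{-m}$. Poisson summation gives

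$$\sum_n\varphi(n)e^{-in\omega}=-\frac{\sin^{m+1}\vartheta}{m}\,Z'(\vartheta),\qquad\sum_n\zeta_ne^{-in\omega}=\frac{\sin^{m+1}\vartheta}{\sin2\vartheta}\,Z(\vartheta). \tag{14}$$

We need a form of the classical real-rootedness of the Euler–Frobenius polynomials [14], and include the argument. Up to a constant, $Z$ is the $(m-1)$st derivative of $\csc\vartheta$ for even $m$, and of $\cot\vartheta$ for odd $m$. Applying $(-d/d\vartheta)^n$ to either function gives $U_n(\cos\vartheta)/\sin^{n+1}\vartheta$, where

$$U_{n+1}(z)=(1-z^2)U_n'(z)+(n+1)zU_n(z).$$

The recursion starts from $U_0=1$ for the cosecant and from $U_1=1$ for the cotangent.

The derivative of $(1+t^2)^{-(n+1)/2}U_n(it)$ is $i(1+t^2)^{-(n+3)/2}U_{n+1}(it)$. The first function is a constant multiple of a real function and tends to zero at $\pm\infty$. By Rolle's theorem and induction, each step raises the degree by one, and all zeros are simple and purely imaginary. Therefore

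$$Z(\vartheta)=\text{const}\cdot\frac{\cos\vartheta}{\sin^m\vartheta}\prod_{i=1}^{n_0}(\cos^2\vartheta+\theta_i),$$

with $\theta_i>0$ and $n_0=\lfloor m/2\rfloor-1$. Here $n_0\ge1$ because $m\ge4$.

In particular, the second symbol in (14) has no zeros. Let $\hat e$ be the quotient of the first symbol by the second, and let $e$ be its sequence of Fourier coefficients. Then $f(n)=(e*p)_n$. With $Y=\cos^2\vartheta=(1+\cos\omega)/2$, logarithmic differentiation gives

$$\begin{aligned}m\,\hat e(\omega)&=2mY+2(1-Y)+\sum_{i=1}^{n_0}\frac{4Y(1-Y)}{Y+\theta_i}\\&=\text{const}+(2m-2-4n_0)\,Y-\sum_{i=1}^{n_0}\frac{4\theta_i(1+\theta_i)}{Y+\theta_i}.\end{aligned}$$

The coefficient of $Y$ is positive. The Fourier coefficients of $1/(Y+\theta_i)$ are a positive multiple of $(-\varrho_i)^{|n|}$, with $0<\varrho_i<1$. Hence $(-1)^ne_n<0$ for every $n\ne0$. Finally,

$$e_0-\sum_{n\ne0}|e_n|=\hat e(\pi)=2/m>0.\qquad∎$$

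To finish, put $\tilde p_n=(-1)^np_n$. Lemmas 7 and 8 give, for every integer $n$,

$$(-1)^nf(n)=e_0\tilde p_n-\sum_{k\in T_0\setminus\{n\}}|e_{n-k}|\,\tilde p_k. \tag{15}$$

For $n\in T_0$ the left side is $\delta_{n0}$. This system is strictly diagonally dominant, so its bounded solution is given by a Neumann series with nonnegative terms. Thus $\tilde p\ge0$ and $\tilde p_0>0$. Since $\tilde p_{-2}=0$, equation (15) at $n=-2$ gives

$$f(-2)\le-|e_{-2}|\,\tilde p_0<0.$$

This contradicts (12) and proves Theorem 4. ∎

## V. Conclusions

For the kernels of Assumption 1, ℓ₁ minimization recovers signed mixtures at every separation above $2h$, and no method recovers all mixtures below it. Prefiltering carries this optimality, to within one sample on a bounded window, to every finite-energy waveform without a spectral gap. The property is not automatic: it fails for smoother B-splines and for directly sampled Gaussian and Cauchy waveforms.

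Our noise constants come from a compactness argument and may grow quickly as $\Delta$ approaches $2h$. Their best dependence on $\Delta-2h$, a description of all kernels with limit $2h$, and the optimal rate in higher dimensions are not settled here.
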